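\documentclass{article}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}

\begin{document}

\title{A Short Convergence Proof for the Hybrid Conditional Gradient - Smoothing Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

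{\em Conditional gradient} methods, which go back to Frank and Wolfe \cite{fw},
minimize a smooth convex function through a sequence of linearized problems.
A nonsmooth term can be accommodated by {\em smoothing} it, less and less as
the iterations proceed. Lan \cite{lan} analyzed such a scheme for saddle point
problems. Argyriou, Signoretto and Suykens \cite{hcgs} studied one, the
{\em hybrid conditional gradient - smoothing} algorithm (HCGS), for the problem
\begin{equation}
\min\{ f(x)+g(Ax)+\omega(x) : x\in\calH \}\;.
\label{eq:problem}
\end{equation}
Here $\calH$ is a Hilbert space, $A$ is linear and the three functions are
convex. The gradient of $f$ is {\em H\"older continuous}, $g$ is
{\em Lipschitz continuous} and $\omega$ has {\em bounded domain}. Their main
theorem \cite[Thm.~4.3]{hcgs} is a recursion for the smoothed objective, valid
for all step sizes in $[0,1]$ and all nonincreasing smoothing parameters. It
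implies that $\calO(\varepsilon^{-\max\{2,1/p\}})$ iterations give accuracy
$\varepsilon$, where $p$ is the H\"older exponent.

In this paper we give a simpler proof of that theorem and of its two
corollaries, with the same hypotheses and no loss in the constants. The analyses
of this method known to us \cite{lan,hcgs,yurtsever,caratheodory} rest on a
theory of the smoothed function. They need to know that it is convex and
differentiable, that its gradient is Lipschitz continuous, how far it lies from
$g$ and how it varies with the smoothing parameter.

This theory can be dispensed with. The smoothed function is an infimum, so any
{\em trial point} bounds it from above. One trial point, on the segment joining
the previous proximal point to the image of the new iterate, accounts at once
for the move of the iterate and the change of the parameter. The new parameter
may even be zero, so the same estimate also returns us to the original objective.

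Section \ref{sec:prelim} contains two textbook inequalities, with their proofs.
Section \ref{sec:hybrid} contains the trial point estimate, the theorem and the
corollaries. The convergence rate is not new, and neither is the conditional
gradient step in which the estimate is used. In Section \ref{sec:connections} we
compare the argument with earlier ones and identify the ideas that it borrows.

\section{Preliminaries from Convex Analysis}
\label{sec:prelim}

Let $\calH$ and $\calK$ be real Hilbert spaces and let $\N=\{1,2,\dots\}$. We
write $\Gamma_0(\calH)$ for the class of proper, lower semicontinuous, convex
functions $\calH\to(-\infty,+\infty]$, and $\dom\omega$ for the set on which
$\omega$ is finite.

\begin{definition}
For $p\in(0,1]$ and $L>0$, a Fr\'echet differentiable function $f:\calH\to\R$ is
$(p,L)$-{\em smooth} if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^p$ for all
$x,y\in\calH$.
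\end{definition}

\begin{lemma}
\label{lem:f}
If $f$ is convex and $(p,L)$-smooth then, for all $x,d\in\calH$,
\[
0\le f(x+d)-f(x)-\lb\nabla f(x),d\rb\le\frac{L}{p+1}\|d\|^{p+1}\;.
\]
\end{lemma}

\begin{proof}
The middle expression equals $\int_0^1\lb\nabla f(x+td)-\nabla f(x),d\rb\,dt$.
The integrand is nonnegative by convexity and is at most $Lt^p\|d\|^{p+1}$.
\end{proof}

\begin{definition}[Moreau \cite{moreau}]
Let $g:\calK\to\R$ be convex and Lipschitz continuous. For $\beta>0$, the
{\em proximal point} $\prox_{\beta g}(a)$ is the minimizer of
$u\mapsto g(u)+\frac1{2\beta}\|a-u\|^2$, and the {\em envelope} $g_\beta(a)$ is
the minimum value. We also set $g_0=g$.
\end{definition}

\noindent The substitution $u=a-\beta w$ puts the envelope in a form which is
valid for $\beta=0$ as well,
\begin{equation}
g_\beta(a)=\inf\left\{g(a-\beta w)+\tfrac\beta2\|w\|^2 : w\in\calK\right\}\;.
\label{eq:envelope}
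\end{equation}

\begin{lemma}
\label{lem:prox}
If $u=\prox_{\beta g}(a)$ and $v=(a-u)/\beta$, then
$g(b)\ge g(u)+\lb v,b-u\rb$ for every $b\in\calK$.
\end{lemma}

\begin{proof}
Compare the minimizer $u$ with $u+t(b-u)$, where $t\in(0,1]$. By convexity of $g$,
\[
0\le t\bigl(g(b)-g(u)\bigr)-t\lb v,b-u\rb+\tfrac{t^2}{2\beta}\|b-u\|^2\;.
\]
Divide by $t$ and let $t\to0$.
\end{proof}

\section{Hybrid Conditional Gradient - Smoothing Algorithm}
\label{sec:hybrid}

\subsection{Description of the Algorithm}

From now on we work under the hypotheses of \cite[Assumption 4.1]{hcgs}.

\begin{assumption}
\label{ass:main}
\begin{itemize}
\item[]
\item $f:\calH\to\R$ is convex and $(p,L_f)$-smooth.
\item $g:\calK\to\R$ is convex and $L_g$-Lipschitz continuous.
\item $A:\calH\to\calK$ is linear and bounded.
\item $\omega\in\Gamma_0(\calH)$, and $\|x\|\le\rho$ for every $x\in\dom\omega$.
\end{itemize}
\end{assumption}

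\noindent Algorithm \ref{alg:hcgs} is the method of \cite{hcgs}, with names
given to two intermediate quantities.

\begin{algorithm}[ht]
\caption{HCGS \cite[Algorithm 2]{hcgs}.}
\label{alg:hcgs}
\begin{algorithmic}
\STATE {\bf Input}~ $x_1\in\dom\omega$
\FOR{$k=1,2,\dots$}
\STATE $\begin{aligned}
& u_k\leftarrow\prox_{\beta_k g}(Ax_k),\quad v_k\leftarrow(Ax_k-u_k)/\beta_k \\
& z_k\leftarrow-\nabla f(x_k)-A^*v_k &&\text{(I)}\\
& y_k\leftarrow\text{a minimizer of }\omega-\lb z_k,\cdot\rb &&\text{(II)}\\
& x_{k+1}\leftarrow(1-\alpha_k)x_k+\alpha_k y_k &&\text{(III)}
\end{aligned}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
In \cite{hcgs}, step (II) is written as $y_k\in\partial\omega^*(z_k)$. This is
the same instruction, since $\partial\omega^*(z)$ is the set of minimizers of
$\omega-\lb z,\cdot\rb$ \cite[Thm.~16.23]{bc}. The points $u_k$ and $y_k$ exist
because a function of class $\Gamma_0$ which tends to $+\infty$ at infinity
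attains its infimum \cite[Ch.~11]{bc}, and $u_k$ is unique by strict convexity.
These facts serve only to define the iterates.
\end{remark}

The next lemma is all that we need to know about smoothing. Its second
inequality allows the point and the parameter to change together.

\begin{lemma}
\label{lem:trial}
Let $a\in\calK$, $\beta>0$, $u=\prox_{\beta g}(a)$, $v=(a-u)/\beta$ and
$\ell(b)=g_\beta(a)+\lb v,b-a\rb$. Then, for all $b\in\calK$ and
$\gamma\in[0,\beta]$,
\[
\ell(b)\le g(b)
\qquad\text{and}\qquad
g_\gamma(b)\le\ell(b)+\frac{\|b-a\|^2}{2\beta}+\frac{\beta-\gamma}{2}L_g^2\;.
\]
\end{lemma}

\begin{proof}
Since $g_\beta(a)=g(u)+\frac\beta2\|v\|^2$, we have
$\ell(b)=g(u)+\lb v,b-u\rb-\frac\beta2\|v\|^2$, which is at most $g(b)$ by
Lemma \ref{lem:prox}.

For the second inequality, use $w=(b-u)/\beta$ in formula \eqref{eq:envelope}
for $g_\gamma(b)$. The Lipschitz property and
$L_g\|w\|\le\frac12(\|w\|^2+L_g^2)$ give
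\begin{equation}
g_\gamma(b)\le g\bigl(u+(\beta-\gamma)w\bigr)+\frac\gamma2\|w\|^2
\le g(u)+\frac\beta2\|w\|^2+\frac{\beta-\gamma}{2}L_g^2\;.
\label{eq:trial}
\end{equation}
As $w=v+(b-a)/\beta$, expanding the square shows that
$g(u)+\frac\beta2\|w\|^2=\ell(b)+\frac1{2\beta}\|b-a\|^2$.
\end{proof}

\subsection{Convergence Rate}
\label{sec:rate}

For $\gamma\ge0$ let $J_\gamma=f+g_\gamma\circ A+\omega$, so that $J:=J_0$ is
the objective of \eqref{eq:problem}. Let also
\[
R_k=\frac{(2\rho)^{p+1}L_f}{p+1}\,\alpha_k^{p+1}
+2\|A\|^2\rho^2\,\frac{\alpha_k^2}{\beta_k}\;.
\]
The case $\gamma=\beta_{k+1}$ of the following statement is exactly
\cite[Thm.~4.3]{hcgs}.

\begin{theorem}
\label{thm:main}
Let $\alpha_k\in[0,1]$ and $\beta_k>0$ for all $k\in\N$. Then all iterates lie
in $\dom\omega$, and
\[
J_\gamma(x_{k+1})-J(x)\le(1-\alpha_k)\bigl(J_{\beta_k}(x_k)-J(x)\bigr)
+R_k+\tfrac12(\beta_k-\gamma)L_g^2
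\]
for all $k\in\N$, $x\in\dom\omega$ and $\gamma\in[0,\beta_k]$.
\end{theorem}

\begin{proof}
By (II), each $y_k$ lies in the convex set $\dom\omega$, and by induction so
does each $x_k$. Take $\ell$ from Lemma \ref{lem:trial} with $a=Ax_k$ and
$\beta=\beta_k$, and define the convex function
\[
M(y)=f(x_k)+\lb\nabla f(x_k),y-x_k\rb+\ell(Ay)+\omega(y)\;.
\]
It differs from $\omega-\lb z_k,\cdot\rb$ by a constant, so $y_k$ minimizes it.
Moreover $M(x_k)=J_{\beta_k}(x_k)$, and $M\le J$ by the first inequalities of
Lemmas \ref{lem:f} and \ref{lem:trial}. Hence
\[
M(x_{k+1})\le(1-\alpha_k)M(x_k)+\alpha_kM(y_k)
\le(1-\alpha_k)J_{\beta_k}(x_k)+\alpha_kJ(x)\;.
\]
Since $\|x_{k+1}-x_k\|=\alpha_k\|y_k-x_k\|\le2\rho\alpha_k$, the second
inequalities of the same lemmas give
\[
J_\gamma(x_{k+1})\le M(x_{k+1})+R_k+\tfrac12(\beta_k-\gamma)L_g^2\;.
\]
Combine the last two displays and subtract $J(x)$.
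\end{proof}

Choosing $\gamma=0$ at the last iteration yields a bound on the original objective.

\begin{corollary}
\label{cor:sum}
Suppose in addition that $\alpha_1=1$ and that $(\beta_k)$ is nonincreasing.
Fix $k\in\N$ and let $P_j=\prod_{i=j+1}^k(1-\alpha_i)$ for $0\le j\le k$. Then,
for every $x\in\dom\omega$,
\begin{align}
J(x_{k+1})-J(x)
&\le\sum_{j=1}^kP_j\bigl(R_j+\tfrac12\alpha_j\beta_jL_g^2\bigr)
\label{eq:average}\\
&=\sum_{j=1}^kP_j\bigl(R_j+\tfrac12(\beta_j-\beta_{j+1})L_g^2\bigr)
+\tfrac12\beta_{k+1}L_g^2\;.
\label{eq:original}
\end{align}
\end{corollary}

\begin{proof}
Let $E_j=J_{\beta_j}(x_j)+\frac12\beta_jL_g^2-J(x)$ for $j\le k$, and
$E_{k+1}=J(x_{k+1})-J(x)$. Theorem \ref{thm:main} at iteration $j$, with
$\gamma=\beta_{j+1}$ if $j<k$ and $\gamma=0$ if $j=k$, reads
\[
E_{j+1}\le(1-\alpha_j)E_j+R_j+\tfrac12\alpha_j\beta_jL_g^2\;.
\]
Multiply by $P_j$ and sum over $j$. As $(1-\alpha_j)P_j=P_{j-1}$, $P_0=0$ and
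$P_k=1$, the sum telescopes to \eqref{eq:average}. Summation by parts with
$\alpha_jP_j=P_j-P_{j-1}$ gives \eqref{eq:original}.
\end{proof}

Expression \eqref{eq:original} is the bound of \cite[Cor.~4.4]{hcgs}. The form
\eqref{eq:average} is more convenient, because one application of Jensen's
inequality estimates all of its terms.

\begin{corollary}
\label{cor:rate}
Let $\beta>0$, $\alpha_k=\frac2{k+1}$ and $\beta_k=\frac\beta{\sqrt k}$. Then,
for all $k\in\N$ and $x\in\dom\omega$,
\[
J(x_{k+1})-J(x)\le\frac{(2\rho)^{p+1}L_f}{p+1}\left(\frac4{k+1}\right)^{p}
+\left(\frac{4\rho^2\|A\|^2}{\beta}+\frac{\beta L_g^2}{2}\right)\sqrt{\frac2{k+1}}\;.
\]
\end{corollary}

\begin{proof}
Here $P_j=\frac{j(j+1)}{k(k+1)}$, so the weights
$\lambda_j=\alpha_jP_j=\frac{2j}{k(k+1)}$ satisfy $\sum_j\lambda_j=1$ and
$\sum_j\lambda_j/j=\frac2{k+1}$. Since $\alpha_j\le2/j$, the bound
\eqref{eq:average} is at most $\sum_j\lambda_j\varphi(1/j)$, where
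\[
\varphi(t)=\frac{(2\rho)^{p+1}L_f}{p+1}(2t)^p
+\left(\frac{4\rho^2\|A\|^2}{\beta}+\frac{\beta L_g^2}{2}\right)\sqrt t\;.
\]
The function $\varphi$ is concave, so this sum is at most
$\varphi\bigl(\frac2{k+1}\bigr)$.
\end{proof}

For the same parameters, the bound in \cite[Cor.~4.5]{hcgs} is
\[
\frac{(4\rho)^{p+1}L_f}{(p+1)(k+1)^p}+\frac{8\rho^2\|A\|^2}{\beta\sqrt{k+1}}
+\frac{\beta L_g^2}{2}\left(\frac{\sqrt{k+2}}{k}+\frac1{\sqrt{k+1}}\right)\;.
\]
Corollary \ref{cor:rate} implies it term by term, since $4^p\le2^{p+1}$,
$\sqrt2\le2$ and $\frac1{\sqrt{k+1}}\le\frac{\sqrt{k+2}}k$. When $p=1$ and
$\beta=2\sqrt2\,\rho\|A\|/L_g\in(0,\infty)$, our bound becomes
$\frac{8\rho^2L_f}{k+1}+\frac{4\rho\|A\|L_g}{\sqrt{k+1}}$. These are the
constants obtained in \cite[Thm.~3.2]{yurtsever}, for a feasible set of diameter
$2\rho$ and a slightly different smoothing schedule.

\subsection{Connections to Earlier Proofs}
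\label{sec:connections}

Besides Lemma \ref{lem:f}, the proof in \cite{hcgs} uses three groups of facts.
\begin{itemize}
\item[(a)] The envelope $g_\beta$ is convex and Fr\'echet differentiable, and
its gradient equals $(I-\prox_{\beta g})/\beta$ and is $\frac1\beta$-Lipschitz
continuous. The standard proof \cite[Ch.~12]{bc} starts from Lemma
\ref{lem:prox} and goes through the firm nonexpansiveness of the proximity
operator. Lemma \ref{lem:f} is then applied a second time, to $g_\beta\circ A$.
\item[(b)] The envelope approximates $g$, namely
$g_\beta\le g\le g_\beta+\frac12\beta L_g^2$.
\item[(c)] For $\gamma\le\beta$, one has
$g_\gamma\le g_\beta+\frac12(\beta-\gamma)L_g^2$. This is deduced from the
semigroup law $(g_\gamma)_{\beta-\gamma}=g_\beta$ by applying (b) to
$g_\gamma$, which must itself be known to be $L_g$-Lipschitz continuous.
\end{itemize}
Lemma \ref{lem:trial} replaces all three. We never differentiate an envelope or
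use its convexity, because $\ell$ only has to lie below $g$. We never compare
two proximal points, because \eqref{eq:trial} involves only the old one.
Inequality \eqref{eq:trial} does not even require $g$ to be convex. It holds,
for instance, for $g=-|\cdot|$ on $\R$, whose envelopes
$-|\cdot|-\frac\beta2$ are not differentiable.

The shortest earlier route that we know is Lan's \cite[Sec.~3.2]{lan}, which
treats $f=0$ on a compact convex subset of $\R^n$. It starts from a
representation of the nonsmooth term as a maximum over a bounded dual set. This
makes (b) and (c) immediate, but (a) is still needed and is taken from
Nesterov's smoothing theorem \cite{nesterov_smooth}. To apply it under
Assumption \ref{ass:main}, one also needs the identity $g=g^{**}$ and a bound on
$\dom g^*$. Yurtsever et al.\ \cite{yurtsever} use the dual representation and
(a) too. They work with $p=1$ and specific parameters, and they also cover
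indicator functions $g$, which we do not. The version in
\cite[Thm.~6.4]{caratheodory} is adapted from \cite{hcgs}; see also the survey
\cite{survey}. The recent nonconvex analysis in \cite{frames} again builds on
(a) and on a variant of (c).

Several ideas in our proof come from elsewhere. Inserting an old proximal point
into an envelope is a familiar device. It is used with a fixed parameter in
\cite[App.~C.2]{riemannian}. It is used at a fixed point in
\cite[Lemma 3.5]{frames}, where it gives (c) with an extra factor
$\beta/\gamma$. Our trial point $u+(1-\frac\gamma\beta)(b-u)$ avoids this
factor. It is the intermediate point from the classical proof of the semigroup
law for the Hopf--Lax formula \cite[Sec.~3.3.2]{evans}. Zhang, Zeng and Pong
\cite{penalty} view HCGS as a quadratic penalty method in the two variables $x$
and $u$, and analyze a related algorithm from that viewpoint. The argument with
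the model $M$ is the usual one for conditional gradients
\cite{lan,nesterov_model}, and allowing an additive error in such a model is in
the spirit of inexact oracles \cite{inexact}. Finally, the shift
$\frac12\beta_jL_g^2$ in the proof of Corollary \ref{cor:sum} is the
normalization of \cite[Eq.~(3.16)]{lan}.

\section{Conclusion}

We have proved the convergence theorem for HCGS and both of its corollaries in
their original generality. The contribution is the observation that one trial
point, used in \eqref{eq:trial}, can take the place of the differential calculus
and the comparison lemmas for Moreau envelopes, at no cost in the constants.
Apart from it, the theorem needs only the optimality conditions of the two
subproblems, convexity and the H\"older estimate for $f$.

\end{document}
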